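# Long Directed Paths and Orienteering with Low Congestion

Claude

*Autonomous unpublished manuscript*

**Abstract** Algorithms for directed orienteering work in the shortest-path metric, so their routes may pass through one vertex of the underlying digraph many times. We ask how many repeated visits are needed to compete with the best *simple* path. With no repetition, the problem contains longest directed path, which is NP-hard to approximate within $n^{1-\epsilon}$. We show that $O(\log n)$ visits per vertex remove this loss entirely. If an $n$-vertex digraph has a simple path or cycle on $k$ vertices, we find a walk or closed walk through at least $k$ distinct vertices that visits each vertex $O(\log n)$ times. For $0<\epsilon\le 1/2$, we reach $\frac12k(k/n)^\epsilon$ distinct vertices with only $\epsilon^{-1}2^{O(\sqrt{\log\log n})}$ visits per vertex. With $O(\log n)$ visits per vertex we also obtain $O(\log n)$-approximations for directed orienteering and directed $k$-TSP, relative to the best simple solution. A further consequence is an $O(\log n)$-approximation for bottleneck $k$-TSP in asymmetric metrics. The algorithms are randomized and run in expected polynomial time. They use the recent construction of strong thin trees; without it, the $O(\log n)$ bounds become $O(\log^4 n)$.

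**Keywords** Longest path · Orienteering · Congestion · Directed graphs · Approximation algorithms

## 1 Introduction

In orienteering and $k$-TSP, a route must choose which vertices to visit as well as their order. For directed graphs, the first polynomial-time poly-logarithmic approximations are due to Nagarajan and Ravi [14] and to Chekuri, Korula and Pál [6]. The former round a linear program in which a circulation supplies each vertex with some connectivity to a root. With the constant-factor algorithm for the asymmetric traveling salesman problem (ATSP) [18], their method gives ratio $O(\log n)$ for orienteering. Zhao and Xiao [19] recently obtained constant ratios for both problems.

These algorithms all operate on a metric. A route in the shortest-path metric of a digraph is a walk in the digraph, and the guarantees say nothing about how often this walk returns to a vertex. The distinction matters even when all lengths are zero. If repetition is unrestricted, a walk can cover every strong component that it enters, and maximizing the number of vertices is easy. If repetition is forbidden, we have the longest directed path problem. Björklund, Husfeldt and Khanna [5] proved that this problem, and its cycle version, cannot be approximated within $n^{1-\epsilon}$ for any fixed $\epsilon>0$ unless P = NP.

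This paper considers the range between these extremes: *how many visits per vertex does an efficient algorithm need in order to match the best simple route?* An answer is known for routes that span the graph. In a Hamiltonian digraph, An, Kleinberg and Shmoys [2] find a spanning closed walk with $O(\log n/\log\log n)$ visits per vertex, and strong thin trees [15] improve their bound to a constant. That argument needs every vertex to be fully connected in a fractional solution. When the optimal route uses an unknown subset of the vertices, we know of no earlier poly-logarithmic bound.

### 1.1 Problem Definition

The input is a digraph $G=(V,E)$ on $n$ vertices, with nonnegative rational arc lengths $d_e$ and vertex prizes $\pi_v$. The triangle inequality is not assumed. Shortest-path distances are denoted by $\operatorname{dist}$. The length $d(W)$ of a walk $W$ counts every traversal of an arc, while its prize $\pi(W)$ counts each vertex of $W$ once.

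The *congestion* of a walk is the largest number of times it visits a vertex. A *tour* is a closed walk, whose common first and last position counts as one visit. An *$r$-tour* is a tour containing $r$, possibly consisting of $r$ alone.

In each of the following problems, $OPT$ refers to simple paths or cycles. The algorithm may output a walk or tour of bounded congestion, and receives credit only for distinct vertices.

- In *longest path* and *longest cycle*, the number of vertices is maximized.
- In *elementary $k$-TSP*, the cycle must contain a given root $r$ and at least $k$ further vertices, and its length is minimized.
- In *elementary orienteering*, the path must go from a given vertex $s$ to a given vertex $t\ne s$ and have length at most $D$, and its prize is maximized.

We assume that instances are feasible. Our algorithms are Las Vegas: the guarantees always hold, and the expected running time is polynomial.

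### 1.2 Results and Paper Outline

Our main result (Theorem 6) is that longest path and longest cycle can be matched, with no loss in the number of vertices, by a walk of congestion $O(\log n)$. Much smaller congestion already breaks the $n^{1-\epsilon}$ barrier. For $0<\epsilon\le1/2$, congestion $\epsilon^{-1}2^{O(\sqrt{\log\log n})}$ gives approximation ratio $2(n/OPT)^\epsilon$. For fixed $\epsilon$, this congestion is smaller than every fixed positive power of $\log n$.

These results are proved in Sect. 2. We use the connectivity constraints of [14], together with the requirement that each vertex's degree *equal* its connectivity to the root. Without this requirement, the congestion needed for rounding is polynomial (Sect. 2.1). We next show how to tour a prescribed set of terminals without overloading any other vertex (Sect. 2.2). We then build a nested sequence of such tours, one per scale of connectivity, and merge them from the largest to the smallest. Each merge scales down prize and vertex loads at the same rate (Sect. 2.3).

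Section 3 brings in lengths. With congestion $O(\log n)$, we obtain $O(\log n)$-approximations for elementary $k$-TSP (Theorem 7) and elementary orienteering (Theorem 8). The target $k$ and the bound $D$ are respected exactly. Section 3.1 treats general capacities and gives an $O(\log n)$-approximation for bottleneck $k$-TSP in asymmetric metrics, where the output is a simple cycle.

We do not prove that these bounds are optimal. It remains open whether constant congestion suffices in Theorem 6. It is also open whether the constant ratios of [19] can be achieved together with logarithmic congestion.

**Other Related Results** Walks of bounded congestion have been studied in parameterized complexity as $r$-simple paths [1, 10]. There the objective counts repeated visits, and the algorithms are exponential in the parameter. Khandekar, Kortsarz and Nutov [13] study degree-bounded arborescences on $k$ terminals and show a polynomial gap for the natural relaxation. Our example in Sect. 2.1 is in the same spirit.

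Several tools come from work on ATSP. Completing a thin subgraph to a circulation is due to Asadpour *et al.* [3], and its use with independent sampling to Goemans *et al.* [9]. Degree bounds were added to this step in [2]. Extracting many disjoint thin trees in order to control cost is due to Oveis Gharan and Saberi [16]. Other borrowed steps are credited where they occur.

## 2 Long Directed Tours

Let $\delta^+(S)$ and $\delta^-(S)$ be the sets of arcs leaving and entering $S$. For a nonnegative arc vector $z$, let $\deg_z(v)$ be its total on the arcs with tail $v$. A *circulation* is such a vector that satisfies flow conservation, so that $z(\delta^+(S))=z(\delta^-(S))$ for all $S$. We view integral circulations as Eulerian multigraphs, not necessarily connected, and identify a tour with its vector of arc multiplicities. A set $U$ is *$q$-connected* in $z$ if $z(\delta^+(S))\ge q$ whenever $S$ separates two vertices of $U$.

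### 2.1 A Linear Relaxation for Simple Cycles

Fix a root $r$. The arc and vertex incidence vectors of any simple cycle through $r$ satisfy

$$
\begin{aligned}
&x(\delta^+(v))=x(\delta^-(v))=y_v && \forall v\in V\\
&x(\delta^+(S))\ge y_v && \forall S\subseteq V\setminus\{r\},\ \forall v\in S\\
&x\ge 0,\quad y\le 1.
\end{aligned}
\tag{SLP}
$$

The cut constraints can be separated by minimum cut computations, so we can optimize over (SLP) in polynomial time.

For the ATSP relaxation in a metric, degree equalities do not change the optimal value [14, Theorem 3]. Here they are essential. Suppose that the first line only required $x(\delta^+(v))=x(\delta^-(v))\le1$, as in [19]. Take a bidirected tree in which $r$ has $h$ children, each having $h$ children. Setting every variable to $1/(h+1)$ would be feasible and give $\sum_{v\ne r}y_v=h$. But an $r$-tour of congestion $\gamma$ visits at most $\gamma^2$ vertices other than $r$. Matching the fractional value would require $\gamma=\Omega(n^{1/4})$.

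We will repeatedly use the following standard form of flow integrality.

**Lemma 1** *Let $f$ be a rational circulation in a directed multigraph, with loops allowed, and let $c$ be a rational cost vector with entries of either sign. In polynomial time one can find an integral circulation $g$ such that $c\cdot g\le c\cdot f$, $\lfloor f_e\rfloor\le g_e\le\lceil f_e\rceil$ for each arc $e$, and $\deg_g(v)\le\lceil\deg_f(v)\rceil$ for each vertex $v$.*

*Proof* Replace each vertex $v$ by an arc of capacity $\lceil\deg_f(v)\rceil$, from a node receiving its entering arcs to a node sending its leaving arcs. The resulting minimum-cost circulation problem has integral bounds, and $f$ gives a feasible solution. Take an integral optimum. □

### 2.2 Steiner Tours

We need three known results.

**Theorem 1** (Frank [7], Jackson [11]) *Let $w$ be a vertex of an Eulerian directed multigraph. Every arc $(w,v)$ can be paired with an arc $(u,w)$ so that replacing the pair by $(u,v)$ changes no arc-connectivity between vertices other than $w$.*

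**Theorem 2** (Karger [12]) *There is a constant $a$ with the following property. In an undirected multigraph on at most $n$ vertices, keep each edge independently with the same probability. Suppose that every cut keeps at least $a\log n$ edges in expectation. Then, with probability at least $3/4$, every cut keeps between $1/2$ and $3/2$ times its expected number.*

**Theorem 3** (OpenAI [15]) *There is an integer constant $C\ge1$ such that every loopless $q$-edge-connected undirected multigraph on at least two vertices has a spanning tree containing at most a $C/q$ fraction of the edges of every cut. Such a tree can be found in polynomial time.*

If we split off all non-terminals and apply Theorem 3, we control the visits to terminals. The arcs of the resulting tour stand for paths, however, and many of these paths may share a non-terminal. The next theorem controls all vertices.

**Theorem 4** *Let $z$ be a rational circulation in $G$, and let $U\neq\emptyset$ be $1$-connected in $z$. One can find a tour $T$ visiting all of $U$ such that*

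$$
d(T)\le\alpha\,(d\cdot z)\qquad\text{and}\qquad \deg_T(v)\le\alpha\deg_z(v)+\eta\quad\forall v\in V.
$$

*Here $\alpha$ and $\eta$ depend only on $n$, and either of the following choices is possible:*

*(a) $\alpha=O(1)$ and $\eta=O(\log n)$;*

*(b) $\alpha=\eta=2^{O(\sqrt{\log\log n})}$.*

*The expected running time is polynomial in the input size and $\max_e z_e$.*

*Proof* The case $|U|=1$ is trivial, so let $|U|\ge2$. Put $b_v=1+\deg_z(v)$. For a positive integer $q$, call an integral circulation $H$ in $G$ a *$(q,\rho)$-graph* if $U$ is $q$-connected in $H$ and

$$
d\cdot H\le\rho q\,(d\cdot z),\qquad \deg_H(v)\le\rho q\,b_v\quad\forall v\in V.
$$

We start with large $q$ and decrease it while limiting the growth of $\rho$. In each step, every vertex that is well connected to $U$ is treated as a terminal. The other vertices then carry few paths.

**Claim 1** *Given a $(q,\rho)$-graph $H$, one can find a set $U'\supseteq U$ and a family $\mathcal P$ of arc-disjoint simple paths in the multigraph $H$ with these properties.*

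1. *Each path joins two distinct vertices of $U'$ and has no interior vertex in $U'$.*
2. *The multigraph $\widehat H$ on $U'$ with one arc for each path is Eulerian, and $U'$ is $q$-connected in it.*
3. *Each vertex outside $U'$ lies on fewer than $q$ paths.*

*Proof* Fix $u\in U$, and let $U'$ consist of all $v$ for which $\{u,v\}$ is $q$-connected in $H$. A set separating two vertices of $U'$ separates one of them from $u$, so $U'$ is $q$-connected.

Use Theorem 1 to split off all vertices outside $U'$, discarding loops. Each valid pair is found by trying all candidates and computing minimum cuts. The remaining arcs represent arc-disjoint walks of $H$. Delete cycles from each walk to make it a simple path. This gives the first two properties.

If $v\notin U'$, there is a set $S$ with $v\in S$, $u\notin S$ and $H(\delta^-(S))<q$. This set contains no vertex of $U'$. Hence every path through $v$ uses an arc entering $S$, which gives the third property. □

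For $F\subseteq\mathcal P$, let $\chi_F$ be the sum of the arc incidence vectors, in $G$, of the paths in $F$. We also regard $F$ as a set of edges of $\widehat H$. Cuts of $\widehat H$ will be counted without regard to direction, so each has at least $2q$ edges.

**Claim 2** *Suppose that, in every cut of $\widehat H$, the set $F$ contains at least $2m$ edges and at most a $\beta$ fraction of the edges. One can find an integral circulation $H'$ in $G$ in which $U$ is $m$-connected, with*

$$
d\cdot H'\le d\cdot\chi_F+2\beta\,(d\cdot H),\qquad
\deg_{H'}(v)\le\deg_{\chi_F}(v)+2\beta\deg_H(v)+1.
$$

*Proof* Give each arc of $\widehat H$ lower bound $1$ if it belongs to $F$, and $0$ otherwise. Let its upper bound exceed its lower bound by $2\beta$. Since $\widehat H$ is Eulerian, every $S\subseteq U'$ satisfies

$$|F\cap\delta^-_{\widehat H}(S)|\le2\beta\,|\delta^+_{\widehat H}(S)|.$$

Thus the total lower bound entering any set is at most the total upper bound leaving it. By Hoffman's circulation theorem [17], a circulation within these bounds exists.

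Routing it along the paths gives a circulation $f$ in $G$ with $\chi_F\le f\le\chi_F+2\beta H$. Lemma 1, with costs $d$, rounds $f$ to a circulation $H'\ge\chi_F$ satisfying both upper bounds. A set separating $U$ is crossed by at least $2m$ paths of $F$. It is therefore crossed by at least $2m$ arcs of $H'$, half of them in each direction. □

**Claim 3** *Given a $(q,\rho)$-graph $H$ and an integer $1\le m\le q/(4C)$, one can find an integral circulation $H'$ in which $U$ is $m$-connected, with*

$$
d\cdot H'\le12C\rho m\,(d\cdot z),\qquad \deg_{H'}(v)\le8C\rho m\,b_v+q\quad\forall v\in V.
$$

*Proof* Apply Claim 1, and put $t=\lfloor q/(2C)\rfloor$. Then $t\ge2m$ and $t\ge q/(4C)$. Use Theorem 3 to remove $t$ spanning trees from $\widehat H$ in succession, each containing at most a $C/q$ fraction of every original cut. This is possible because at least half of every cut always remains, so the remaining graph is $q$-edge-connected.

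Let $F$ be the union of the $2m$ trees whose paths have the smallest total length. Then

$$d\cdot\chi_F\le(2m/t)\,(d\cdot H)\le8C\rho m\,(d\cdot z).$$

Claim 2 applies with $\beta=2mC/q$ and gives the length bound. For $v\in U'$, the cut $\{v\}$ shows that $\deg_{\chi_F}(v)\le2\beta\deg_H(v)$. For $v\notin U'$, Claim 1 gives $\deg_{\chi_F}(v)\le q-1$. In both cases,

$$\deg_{H'}(v)\le4\beta\deg_H(v)+q\le8C\rho m\,b_v+q.\qquad\square$$

We now construct a $(q_0,28)$-graph, where $q_0=\Theta(\log n)$ is an integer with a sufficiently large implied constant. In particular, $q_0\ge4C$. Let $q=\max\{|E|,2q_0\}$, and round $2qz$ by Lemma 1 with costs $d$. Each cut loses at most $|E|\le q$, so the result $H$ is a $(q,2)$-graph.

Apply Claim 1 to $H$, and put each path into $F$ independently with probability $2q_0/q$. Each of the following events has probability at least $3/4$.

- The hypothesis of Claim 2 holds with $m=q_0$ and $\beta=3q_0/q$. This follows from Theorem 2, since every cut keeps at least $4q_0$ edges in expectation.
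- We have $d\cdot\chi_F\le16q_0(d\cdot z)$. This is Markov's inequality.
- We have $\deg_{\chi_F}(v)\le8q_0b_v$ for all $v$. Since the paths are simple, this degree is a sum of independent indicators with mean at most $4q_0b_v$. By the Chernoff bound, the inequality fails at $v$ with probability at most $e^{-4q_0/3}\le1/(4n)$.

If all three events occur, Claim 2 yields a $(q_0,28)$-graph. Success can be checked by flow computations, so we repeat the sampling until it succeeds.

For (a), apply Claim 3 to this graph with $m=1$. The component containing $U$ is a tour of length at most $336C(d\cdot z)$, with degrees at most $224Cb_v+q_0$.

For (b), regard the graph as a $(q_0,\rho_0)$-graph with $\rho_0=28C$. Given a $(q_i,\rho_i)$-graph with $q_i>\rho_i$, apply Claim 3 with

$$m=q_{i+1}=\lceil q_i/\rho_i\rceil\le2q_i/\rho_i\le q_i/(4C).$$

The additive term in the degree bound satisfies $q_i\le\rho_i m\,b_v$. Hence the result is a $(q_{i+1},\rho_{i+1})$-graph with $\rho_{i+1}=12C\rho_i$.

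Since $\rho_i\ge2^{i+2}$, after $i$ steps we have $1\le q_i\le2^{-i(i+1)/2}q_0$. The process therefore stops after $i=O(\sqrt{\log\log n})$ steps, with $q_i\le\rho_i=28C(12C)^i$. The component containing $U$ now satisfies the theorem with $\alpha=\eta=\rho_i^2$. □

Stopping after the sampling step gives $\alpha=\eta=O(\log n)$ without using Theorem 3. With that choice, the arguments below give $O(\log^4n)$ wherever $O(\log n)$ is claimed.

### 2.3 Rounding the Relaxation

Fix either pair $(\alpha,\eta)$ from Theorem 4, enlarging $\alpha$ to an integer at least $2$. For rational $\epsilon\in[0,1/2]$, define

$$
K=2\alpha,\qquad L=\lceil\log_K n\rceil,\qquad
\sigma=\sum_{i=0}^{L}(1-\epsilon)^i,\qquad
\gamma=K^3\sigma+4\eta+2.
$$

We use choice (a) when $\epsilon=0$ and choice (b) otherwise. Thus

$$
\gamma=O(\log n)\ \text{ if }\epsilon=0,\qquad
\gamma\le\epsilon^{-1}2^{O(\sqrt{\log\log n})}\ \text{ if }\epsilon>0.
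\tag{1}
$$

**Theorem 5** *Given a rational feasible solution $(x,y)$ of (SLP), one can find in expected polynomial time an $r$-tour $W$ of congestion at most $\gamma$ such that*

$$
\pi(W)-d(W)\ \ge\sum_{v:\,y_v\ge1/n}\pi_v\min\{1,4y_v\}^{1+\epsilon}\ -\ \gamma\,(d\cdot x).
$$

*Proof* Put $p=(1-\epsilon)/K$. Let $T_{-1}$ be the trivial $r$-tour, and let $V_{-1}=\{r\}$. The algorithm has three steps.

1. For $j=0,\dots,L$, apply Theorem 4 to
$$z_j=K^{j+2}x+T_{j-1},\qquad U_j=V_{j-1}\cup\{v:y_v\ge K^{-j-2}\}.$$
Let $T_j$ be the resulting tour, and let $V_j$ be the set of *all* its vertices.

2. Set $W_L=T_L$. For $j=L-1,\dots,0$, obtain $W_j$ as follows.
   - Cut $W_{j+1}$ at every visit to $V_j$, and call the resulting walks *ears*. They are the arcs of an Eulerian multigraph on $V_j$, possibly with loops.
   - Assign each vertex of $W_{j+1}$ outside $V_j$ to one ear containing it. The *value* of an ear is its assigned prize minus its length.
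   - Apply Lemma 1 to the circulation that gives every ear weight $p$, using negated values as costs. Let $W_j$ consist of $T_j$ and the ears rounded to $1$.

3. Output $W=W_0$.

To justify Step 1, consider a set $S$ with $r\notin S$ that contains some $v\in U_j$. If $v\in V_{j-1}$, then $T_{j-1}$ leaves $S$. Otherwise $K^{j+2}x(\delta^+(S))\ge K^{j+2}y_v\ge1$. Hence $U_j$ is $1$-connected in $z_j$, and the sets $V_0\subseteq\dots\subseteq V_L$ are nested.

In Step 2, the selected ears form a circulation, and each of them meets $T_j$. So every $W_j$ is an $r$-tour containing $V_j$.

For $v\in V_L$, let $\ell(v)$ be the least $j\ge0$ with $v\in V_j$. The set $V_L$ contains every $v$ with $y_v\ge1/n$. If $\ell(v)\ge1$, then $v\notin U_{\ell(v)-1}$, so $y_v<K^{-\ell(v)-1}$. Since $K\ge4$, all $v\in V_L$ satisfy

$$
K^{-\ell(v)}\ge\min\{1,4y_v\}\ge y_v.
\tag{2}
$$

**Claim 4** *For $0\le j\le L$, we have $d(T_j)\le K^{j+3}(d\cdot x)$. For $v\in V_L$ and $0\le i\le L-\ell(v)$, we have*

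$$\deg_{T_{\ell(v)+i}}(v)\le K^{i+3}+2\eta\alpha^i.$$

*Proof* Theorem 4 gives $d(T_j)\le\alpha\bigl(K^{j+2}(d\cdot x)+d(T_{j-1})\bigr)$. The first bound follows by induction, because $2\alpha=K$.

Write $a_i=\deg_{T_{\ell(v)+i}}(v)$, so that $a_{-1}=0$. The degree equality in (SLP) and (2) give $\deg_x(v)=y_v\le K^{-\ell(v)}$. Therefore

$$a_i\le\alpha\bigl(K^{i+2}+a_{i-1}\bigr)+\eta.$$

By induction, $a_i\le K^{i+3}+\eta(1+\alpha+\dots+\alpha^i)\le K^{i+3}+2\eta\alpha^i$. □

Since $K^L\le Kn$, the claim also shows that all vectors $z_j$ and all tours have polynomially bounded entries. Thus the expected running time is polynomial.

We next bound the congestion. Every vertex $v$ of $W$ belongs to $V_L$. If $\ell(v)\le j<L$, then exactly $\deg_{W_{j+1}}(v)$ ears start at $v$, and no ear has $v$ in its interior. Lemma 1 gives

$$\deg_{W_j}(v)\le\deg_{T_j}(v)+p\deg_{W_{j+1}}(v)+1.$$

If $j<\ell(v)$, then $T_j$ avoids $v$, so $\deg_{W_j}(v)\le\deg_{W_{j+1}}(v)$. Using Claim 4, $pK=1-\epsilon$ and $p\alpha\le1/2$, we obtain

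$$
\deg_W(v)\le\sum_{i=0}^{L-\ell(v)}p^i\bigl(K^{i+3}+2\eta\alpha^i+1\bigr)\le K^3\sigma+4\eta+2=\gamma.
$$

Finally, put $\Phi_j=\pi(W_j)-d(W_j)$. The ears of $W_{j+1}$ have total value $\Phi_{j+1}-\pi(V_j)$, and the selected ears have at least $p$ times this value. Their assigned vertices are distinct and lie outside $V_j$. Hence

$$\Phi_j\ge\pi(V_j)-d(T_j)+p\bigl(\Phi_{j+1}-\pi(V_j)\bigr).$$

Expand this recurrence, ending with $\Phi_L=\pi(V_L)-d(T_L)$. The coefficient of $\pi_v$ is $\sum_{j=\ell(v)}^{L-1}p^j(1-p)+p^L=p^{\ell(v)}$. Thus

$$
\Phi_0\ge\sum_{v\in V_L}p^{\ell(v)}\pi_v-\sum_{j=0}^{L}p^j\,d(T_j).
$$

By Claim 4, the second sum is at most $K^3\sigma(d\cdot x)\le\gamma(d\cdot x)$. For $\epsilon\in[0,1/2]$ we have $1-\epsilon\ge4^{-\epsilon}\ge K^{-\epsilon}$. Together with (2), this gives

$$p^{\ell(v)}\ge K^{-(1+\epsilon)\ell(v)}\ge\min\{1,4y_v\}^{1+\epsilon},$$

which proves the theorem. □

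### 2.4 Application to Longest Path and Longest Cycle

**Corollary 1** *Let $A\subseteq V$ be given, and suppose that some simple cycle through $r$ contains $k\ge1$ vertices of $A$. For rational $\epsilon\in[0,1/2]$, one can find in expected polynomial time an $r$-tour of congestion at most $\gamma$ containing at least $\lfloor k(k/|A|)^\epsilon\rfloor$ vertices of $A$.*

*Proof* Maximize $\sum_{v\in A}y_v$ over (SLP). The optimum is at least $k$. Apply Theorem 5 with zero lengths, unit prizes on $A$, and zero prizes elsewhere. The values $y_v<1/n$ sum to less than $1$. By convexity,

$$\pi(W)>\sum_{v\in A}y_v^{1+\epsilon}-1\ge k(k/|A|)^\epsilon-1.$$

The corollary follows because $\pi(W)$ is an integer. □

**Theorem 6** *Suppose that an $n$-vertex digraph has a simple path on $k$ vertices. Each of the following can be found in expected polynomial time:*

*(a) a walk with at least $k$ distinct vertices and congestion $O(\log n)$;*

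*(b) for rational $\epsilon\in(0,1/2]$, a walk with at least $\frac12k(k/n)^\epsilon$ distinct vertices and congestion at most $\epsilon^{-1}2^{O(\sqrt{\log\log n})}$.*

*If the digraph has a simple cycle on $k$ vertices, the same guarantees hold with closed walks.*

*Proof* For part (a), take $\epsilon=0$ throughout. For cycles, apply Corollary 1 with $A=V$ to every root, and keep the best tour. The bounds follow from (1), using $\max\{1,\lfloor t\rfloor\}\ge t/2$ in part (b).

For paths, consider a strong component $Q$, and let $k_Q$ be the number of vertices on a longest simple path in $G[Q]$. Add to $G[Q]$ a new root $r$ with arcs to and from every vertex, and apply Corollary 1 with $A=Q$. The resulting tour passes through $r$ at most $\gamma$ times. Replace each passage $u,r,v$ by a simple $u$-$v$ path in $G[Q]$. If the tour is trivial, use any single vertex of $Q$ instead. This gives a tour $W_Q$ in $G[Q]$ with congestion at most $2\gamma$ and with

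$$w_Q\ge\max\bigl\{1,\lfloor k_Q(k_Q/|Q|)^\epsilon\rfloor\bigr\}$$

distinct vertices.

Find a path of maximum total weight $w$ in the acyclic graph of strong components. In each component $Q$ on it, follow a simple path from the entry vertex to $W_Q$, traverse $W_Q$, and follow a simple path to the exit vertex. The resulting walk has congestion $O(\gamma)$.

A simple path on $k$ vertices passes through a sequence of components $Q_1,\dots,Q_h$ with $\sum_i k_{Q_i}\ge k$. This proves (a). For (b), convexity and $\sum_i|Q_i|\le n$ give

$$
\sum_i w_{Q_i}\ge\frac12\sum_i|Q_i|\left(\frac{k_{Q_i}}{|Q_i|}\right)^{1+\epsilon}\ge\frac12\,k\,(k/n)^\epsilon.\qquad\square
$$

## 3 Elementary Orienteering and *k*-TSP

In this section $\epsilon=0$, so $\gamma=O(\log n)$. Theorem 5 may return a long tour, but its prize is then correspondingly large. As in [14], we extract a short piece. For $B>0$, the vertex sequence of a walk $W$ can be partitioned into at most $1+d(W)/B$ subwalks, each of length at most $B$. To do so, divide each position's distance from the start by $B$, and group the positions by the integer part.

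The next proof combines one tour for the large $y$-values with one piece for the small ones, following Zhao and Xiao [19].

**Theorem 7** *For elementary $k$-TSP, one can find in expected polynomial time an $r$-tour with at least $k$ vertices other than $r$, length $O(\log n)\cdot OPT$, and congestion $O(\log n)$.*

*Proof* If $OPT=0$, apply Corollary 1 to the subgraph of zero-length arcs, with $A=V\setminus\{r\}$. Otherwise, by trying polynomially many powers of two and keeping the shortest valid output, we may assume that we know $B$ with $OPT\le B\le2\,OPT$.

Let $A$ consist of the vertices $v\ne r$ with $\operatorname{dist}(r,v)+\operatorname{dist}(v,r)\le B$. The optimal cycle shows that (SLP) has a solution with $d\cdot x\le B$ and $\sum_{v\in A}y_v\ge k$. Compute one, and put

$$
A_1=\{v\in A:y_v\ge1/4\},\qquad A_2=\{v\in A:1/n\le y_v<1/4\},\qquad Y=\sum_{v\in A_2}y_v.
$$

Then $|A_1|+Y>k-1$. The set $A_1\cup\{r\}$ is $1$-connected in $4x$. Theorem 4(a) gives a tour $T$ through this set, of length $O(B)$ and congestion $O(\log n)$. If $Y=0$, output $T$.

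Otherwise, apply Theorem 5 with unit prizes on $A_2$, zero prizes elsewhere, and lengths multiplied by $Y/(\gamma B)$. The resulting tour satisfies

$$\pi(W)\ge4Y-Y+\frac{Y\,d(W)}{\gamma B}\ge Y\left(1+\frac{d(W)}{\gamma B}\right).$$

Hence some subwalk of length at most $\gamma B$ contains at least $Y$ vertices of $A_2$. Trim it so that both ends lie in $A_2$, join it to $r$ by two shortest paths, and add $T$.

This tour has length $O(\gamma B)$ and congestion $O(\log n)$. It contains at least $|A_1|+Y>k-1$ vertices other than $r$, and hence at least $k$. □

For orienteering, the length bound must be met exactly. We guess a part of the optimal path that has small excess, as in Bansal *et al.* [4]. We measure this excess with the regret lengths of Friggstad and Swamy [8]. The *excess* of an $a$-$b$ walk is its length minus $\operatorname{dist}(a,b)$.

**Theorem 8** *For elementary orienteering, one can find in expected polynomial time an $s$-$t$ walk of length at most $D$, prize $\Omega(OPT/\log n)$, and congestion $O(\log n)$.*

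*Proof* Assume $OPT>0$. Split an optimal path at a vertex $w$ into two subpaths, each containing $w$ and having prize at least $OPT/2$. Their excesses sum to at most $D-\operatorname{dist}(s,w)-\operatorname{dist}(w,t)$. Let $P$ be the one with smaller excess, and let it go from $a$ to $b$. Its excess is at most

$$B=\tfrac12\bigl(D-\operatorname{dist}(s,a)-\operatorname{dist}(a,b)-\operatorname{dist}(b,t)\bigr).$$

The algorithm tries all pairs $(a,b)$ with $B\ge0$ and keeps the best result. Any $a$-$b$ walk of excess at most $2B$ extends, by two shortest paths, to an $s$-$t$ walk of length at most $D$. We analyze the correct pair.

Restrict attention to the vertices reachable from $a$, and define

$$d'(u,v)=\operatorname{dist}(a,u)+d(u,v)-\operatorname{dist}(a,v)\ge0.$$

The $d'$-length of an $a$-$b$ walk equals its excess, and every vertex is at $d'$-distance zero from $a$. Set the prize of a vertex to zero if its $d'$-distance to $b$ exceeds $B$. This does not affect $P$.

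Add a root $r$ with zero prize and zero-length arcs $(b,r)$ and $(r,a)$. Let $n$ now denote the number of vertices of this graph. Maximize $\pi\cdot y$ over (SLP) subject to $d'\cdot x\le B$. The path $P$ shows that the optimal value $Y$ is at least $OPT/2$.

We find a walk $R$ that avoids $r$ and satisfies $d'(R)\le B$ and $\pi(R)\ge Y/(4\gamma)$. If one vertex has prize at least $Y/2$, it serves as $R$. Otherwise, the vertices with $y_v<1/n$ contribute less than $Y/2$ to the objective, so the sum in Theorem 5 is at least $Y/2$.

For $B>0$, apply that theorem with lengths $\frac{Y}{4\gamma B}d'$. We obtain

$$\pi(W)\ge\frac{Y}{4\gamma}\left(\gamma+\frac{d'(W)}{B}\right).$$

Deleting $r$ breaks $W$ into at most $\gamma$ walks. These split into at most $\gamma+d'(W)/B$ subwalks of $d'$-length at most $B$, and the best of them serves as $R$. For $B=0$, apply the theorem in the subgraph of arcs with $d'=0$, which contains the support of $x$. Then $\pi(W)\ge Y/2$, and one of the at most $\gamma$ walks serves as $R$.

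Trim $R$ so that it ends at a vertex of positive prize. Prepend a $d'$-shortest path from $a$, and append a $d'$-shortest path to $b$. The resulting walk has excess at most $2B$, so it extends to a feasible $s$-$t$ walk. Its prize is at least $OPT/(8\gamma)$. Only four simple paths were added to $R$, so its congestion is at most $\gamma+4$. □

### 3.1 Some Extensions

**Bottleneck Directed $k$-TSP** Here the input is an asymmetric metric, a root $r$ and a target $k$. We seek a simple cycle through $r$ and at least $k$ other vertices whose longest arc is as short as possible. For each possible threshold $\Delta$, run the algorithm of Corollary 1 on the arcs of length at most $\Delta$, with $A=V\setminus\{r\}$ and $\epsilon=0$. The least threshold that yields at least $k$ vertices of $A$ is at most the optimum.

We shortcut the resulting tour as in [2]. Divide its positions into consecutive blocks of size $\gamma$, rounded up to an integer, leaving at most one incomplete block. Any $j$ full blocks contain at least $j$ distinct vertices. By Hall's theorem, we can select one position from each full block so that the selected vertices are distinct. Also select one occurrence of every remaining vertex of the tour.

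Consecutive selected positions are at most $3\gamma$ steps apart. Shortcutting therefore gives a simple cycle on the same vertices, with all arcs of length at most $3\gamma\Delta$. This is an $O(\log n)$-approximation. Equivalently, if a digraph has a simple cycle on $k$ vertices, we can find a simple cycle on at least $k$ vertices in its $O(\log n)$-th power.

**Vertex and Arc Capacities** Suppose that an orienteering solution may be any walk that visits each vertex $v$ at most $u_v\ge1$ times. Deleting cycles between consecutive first visits, and after the last one, lets us assume $u_v\le n$. Replace $v$ by $u_v$ copies, each inheriting its arcs, and put its prize on one copy. Add a new origin joined to the copies of $s$, and a new destination joined from the copies of $t$, by zero-length arcs.

An optimal walk lifts to a simple path with the same length and prize. Theorem 8 thus gives an $O(\log n)$-approximation that respects $D$ and visits each $v$ at most $O(u_v\log n)$ times. Arc capacities are handled by first subdividing each arc with a zero-prize vertex of that capacity.

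## References

1. Abasi, H., Bshouty, N.H., Gabizon, A., Haramaty, E.: On $r$-simple $k$-path. arXiv:1312.4863 (2013)
2. An, H.-C., Kleinberg, R., Shmoys, D.B.: Approximation algorithms for the bottleneck asymmetric traveling salesman problem. ACM Trans. Algorithms **17**(4) (2021)
3. Asadpour, A., Goemans, M.X., Mądry, A., Oveis Gharan, S., Saberi, A.: An $O(\log n/\log\log n)$-approximation algorithm for the asymmetric traveling salesman problem. Oper. Res. **65**(4), 1043–1061 (2017)
4. Bansal, N., Blum, A., Chawla, S., Meyerson, A.: Approximation algorithms for deadline-TSP and vehicle routing with time windows. In: ACM Symposium on Theory of Computing, pp. 166–174 (2004)
5. Björklund, A., Husfeldt, T., Khanna, S.: Approximating longest directed paths and cycles. In: International Colloquium on Automata, Languages and Programming, pp. 222–233 (2004)
6. Chekuri, C., Korula, N., Pál, M.: Improved algorithms for orienteering and related problems. ACM Trans. Algorithms **8**(3) (2012)
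7. Frank, A.: On connectivity properties of Eulerian digraphs. Ann. Discrete Math. **41** (1989)
8. Friggstad, Z., Swamy, C.: Approximation algorithms for regret-bounded vehicle routing and applications to distance-constrained vehicle routing. In: ACM Symposium on Theory of Computing (2014)
9. Goemans, M.X., Harvey, N.J.A., Jain, K., Singh, M.: A randomized rounding algorithm for the asymmetric traveling salesman problem. arXiv:0909.0941 (2009)
10. Gutin, G., Wahlström, M., Zehavi, M.: On $r$-simple $k$-path and related problems parameterized by $k/r$. arXiv:1806.09108 (2018)
11. Jackson, B.: Some remarks on arc-connectivity, vertex splitting, and orientation in digraphs. J. Graph Theory **12**(3), 429–436 (1988)
12. Karger, D.R.: Random sampling in cut, flow, and network design problems. Math. Oper. Res. **24**(2), 383–413 (1999)
13. Khandekar, R., Kortsarz, G., Nutov, Z.: On some network design problems with degree constraints. J. Comput. Syst. Sci. **79**(5), 725–736 (2013)
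14. Nagarajan, V., Ravi, R.: The directed orienteering problem. Algorithmica (2011). doi:10.1007/s00453-011-9509-2
15. OpenAI: The strong thin tree conjecture; A polynomial-time construction of strong thin trees. Preprints, github.com/openai/math (23 September 2026)
16. Oveis Gharan, S., Saberi, A.: The asymmetric traveling salesman problem on graphs with bounded genus. In: ACM-SIAM Symposium on Discrete Algorithms, pp. 967–975 (2011)
17. Schrijver, A.: Combinatorial Optimization: Polyhedra and Efficiency. Springer, Berlin (2003)
18. Svensson, O., Tarnawski, J., Végh, L.A.: A constant-factor approximation algorithm for the asymmetric traveling salesman problem. J. ACM **67**(6) (2020)
19. Zhao, J., Xiao, M.: Directed $k$-tour, $k$-stroll, and orienteering: constant-factor approximations and the effect of time windows. arXiv:2612.20885 (2026)
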